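# Sharing Meets Approximate Model Counting: The XOR Cost of High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model counting asks for the number $N$ of satisfying assignments of a Boolean formula. Hashing-based counters obtain a $(1+\varepsilon)$-approximation with probability $1-\delta$ by repeating a core procedure, each time with a fresh system of roughly $\log_2 N$ random XOR constraints. The rounding technique of Yang and Meel saves a constant factor in the number of repetitions, but the number of XORs still grows as $\log N\cdot\log(1/\delta)$.

We study how far this cost can be reduced. We show that all repetitions can draw their constraints from one pool of $\log_2(\varepsilon^2N)+\log_2(1/\delta)+O(1)$ dense XORs. For $\varepsilon=0.8$ and $\delta=0.001$, nine repetitions on a pool of fewer than $\log_2N+6$ XORs suffice, whereas RoundMC draws 19 independent systems. We then prove a lower bound for black-box counters that choose their XORs in advance, impose arbitrary constraints on their values, and see the solutions found. Suppose that $\varepsilon\le1$ and that $N$ is promised to lie in $[N_0,16N_0]$. With $q\le N_0/16$ SAT calls and $\log_2(N_0/q)+r$ XORs, the optimal failure probability is $(\Theta(r/(\varepsilon^2q)))^r$ whenever $16r\le\varepsilon^2q\le2^{r/\log_2 r}$. For fixed $\varepsilon$, the same holds when the XORs are chosen adaptively.

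## 1 Introduction

For a Boolean formula $F$, model counting is the task of computing $N=|\mathsf{sol}(F)|$. The problem is #P-complete [18], and applications such as network reliability and quantitative verification rely on approximation. An $(\varepsilon,\delta)$-counter must return a value in $[N/(1+\varepsilon),(1+\varepsilon)N]$ with probability at least $1-\delta$.

The hashing-based framework of Stockmeyer [16] and ApproxMC [5,6] adds random XOR constraints to $F$ until fewer than $T$ solutions remain. It enumerates these with a SAT solver and scales the result. Confidence comes from taking the median of $t$ independent repetitions. Yang and Meel [19] identified the growth of $t$ as the obstacle to small $\delta$, and their counter RoundMC lowers $t$ by rounding each estimate. For $\varepsilon=0.8$ and $\delta=0.001$, it needs 19 repetitions instead of 117. Each repetition still starts from nothing, so a formula with $2^{200}$ solutions takes about 3700 unrelated XORs.

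Our contribution is to show that the XOR cost of confidence is additive rather than multiplicative, and to determine the additive term. The starting point is that a failed repetition can be blamed on a linear combination of its XORs that splits $\mathsf{sol}(F)$ unevenly. Linearly independent combinations of random XORs are stochastically independent. Repetitions can therefore share almost all of their XORs, as long as a few combinations are unlikely to be responsible for many failures. We prove three results.

1. **Sharing (Theorem 1).** The counter ShareMC runs $t$ repetitions on a pool that exceeds the needs of one repetition by $t/2+O(1)$ XORs, when $\varepsilon\le1$ and $T=\Theta(\varepsilon^{-2})$. Its error bound is within a factor $e$ of the union bound for independent repetitions. In the example above, 205 XORs suffice.
2. **The trade-off (Theorem 2).** For $\varepsilon\le 1$, we give nearly matching bounds relating XORs, SAT calls and confidence. They concern black-box counters that know $N$ within a factor 16 and choose their XORs in advance. With $q=K\varepsilon^{-2}\log_2(1/\delta)$ calls, where $K\to\infty$, $K\le2^{\sqrt{\log_2(1/\delta)}}$ and $N$ is large enough, the optimal number of XORs is
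$$\log_2\frac Nq+(1+o(1))\frac{\log_2(1/\delta)}{\log_2K}.$$
3. **Adaptive XORs (Theorem 3).** For fixed $\varepsilon\le1$, choosing the XORs after seeing solutions does not improve this expression.

The resource we measure is the number of parities of the original variables on which the constraints depend. A solver can define these parities once and keep the definitions for the whole computation. We make no claim about running time.

Section 2 fixes notation and the oracle model, and Section 3 reviews related work. Section 4 shows why the obvious way of sharing fails. Section 5 presents ShareMC, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Notation and Preliminaries

We regard $\mathsf{sol}(F)$ as a subset of $\mathbb F_2^n$ and write $N$ for its size. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. For an integer $T\ge1$, the procedure $\mathsf{BoundedSAT}(F,T)$ returns $\min\{N,T\}$ using at most $T$ SAT calls.

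### 2.1 XOR Hash Functions

A hash consists of a sequence $G$ of row vectors in $\mathbb F_2^n$ and a sequence $\alpha$ of bits. We write $G^{(m)}$ and $\alpha^{(m)}$ for their first $m$ entries, and set
$$\mathsf{Cnt}_m=|\{x\in\mathsf{sol}(F):G^{(m)}x=\alpha^{(m)}\}|,\qquad Y_m=\frac{2^m\mathsf{Cnt}_m}{N}.$$
The *bias* of a row $a$ is $\beta(a)=\frac1N\sum_{x\in\mathsf{sol}(F)}(-1)^{a\cdot x}$.

**Proposition 1.** *For uniform $a$, $\mathsf E[\beta(a)^2]=1/N$. For fixed $G$, uniform $\alpha$ and $\gamma>0$,*
$$\Pr\Big[\max_{j\le m}|Y_j-1|\ge\gamma\Big]\le\gamma^{-2}\sum_{u\in\mathbb F_2^m\setminus\{0\}}\beta(uG^{(m)})^2 .$$

*Proof.* The first statement follows from orthogonality of characters. For the second, $(Y_j)$ is a martingale with $Y_0=1$, because each bit of $\alpha$ selects one of two parts of the current cell. Moreover, $Y_m=\sum_u(-1)^{u\cdot\alpha^{(m)}}\beta(uG^{(m)})$, so the sum in the statement is the variance of $Y_m$. Kolmogorov's maximal inequality for martingales gives the bound. ∎

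### 2.2 Counters with Few XORs

**Definition 1.** An *$(M,q)$-counter* first chooses a matrix $P\in\mathbb F_2^{M\times n}$ from any distribution that does not depend on $F$. It then makes at most $q$ adaptive calls. A call names an arbitrary set $\Phi\subseteq\mathbb F_2^M$. The oracle returns some $x\in\mathsf{sol}(F)$ with $Px\in\Phi$ that it has not returned before, or $\bot$ if there is none. The counter has no other access to $F$.

A *steered* counter may instead choose the rows of $P$ during its run. Each call then constrains the rows chosen so far.

Failure probabilities are taken in the worst case over $n$, $F$ and the oracle's choices. The model covers dense and sparse XORs, blocking clauses, every rounding rule, and every replacement for the median.

### 2.3 Helpful Inequalities

A uniform binary matrix of any shape has full rank with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. We also need two standard estimates, which are proved in Appendix A.

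**Lemma 1.** *Let $1\le z_0<z_1\le2q$ be integers, let $\sigma$ be a fair bit, and let $Z$ be a uniform subset of $[4q]$ of size $z_\sigma$. A procedure that makes at most $q$ membership queries to $Z$ guesses $\sigma$ wrongly with probability at least $\frac14\exp\big(-\frac{4(z_1-z_0)^2}{3z_0}\big)$.*

**Lemma 2 (cube lemma).** *If $\Gamma\subseteq\mathbb F_2^M$ has density $\mu$ and $g_0,\dots,g_\rho$ are independent and uniform, then $g_0+\mathrm{span}(g_1,\dots,g_\rho)$ avoids $\Gamma$ with probability at least $(1-\mu)^{2^\rho}$.*

## 3 Related Work

ApproxMC [5,6] builds on Stockmeyer's reduction [16] and on the XOR-based counting of Gomes, Sabharwal and Selman [8]. Later work made individual XORs cheaper, through solver engineering [15] and sparse hashing [12]. After RoundMC [19], Lei, Takisaka, Peng and Xiao [11] optimized the threshold and the rounding value. Pote, Meel and Yang [13] reduced the number of calls for large $\varepsilon$. These successors of ApproxMC all draw independent hash functions for their repetitions.

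On the lower-bound side, Chakraborty, Chakraborty, Kumar and Meel [4] proved that $\tilde\Omega(\log n)$ SAT calls are necessary. Their bound reflects the search for the order of magnitude of $N$. Our bounds hold even when that magnitude is given. Lemma 1 is in the tradition of the sampling lower bounds of Canetti, Even and Goldreich [3].

Dependent repetitions have been studied in other settings. Expander walks save random bits in median amplification [1], but do not aim to reduce the rank of the constraints. Kirsch and Mitzenmacher [10] derive many Bloom-filter hash functions from two. Sampling subspaces inside a random subspace is a tool in direct-product testing [9], and random low-rank updates appear in hardness amplification [7]. A second-moment argument for subspace sampling would give an error term of order $2^{-D}$ from $D$ spare rows. Matching our lower bound requires a base that decreases with $T$.

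To obtain such a base we classify tuples of vectors by rank. Bshouty [2] and Saks, Srinivasan and Valieva [14] count tuples of *keys* in this way to bound the load of a bucket, and [2] uses rank deficiency to show sharpness. We apply the idea to combinations of *constraints* taken from different repetitions.

## 4 Weakness of Naive Sharing

We first describe one repetition. It is given a bound $N_0$ with $T\le N_0\le N$. The value $N_0=T$ is always available, since $\mathsf{BoundedSAT}$ counts exactly when $N<T$. Let $m_0=\lfloor\log(N_0/T)\rfloor+1$. The repetition computes
$$\tau=\min\{m\ge m_0:\mathsf{Cnt}_m<T\},\qquad X=2^\tau\max\{\mathsf{Cnt}_\tau,\,T/2\}.$$
This is the rounding of [19] with rounding value $T/2$. It guarantees
$$2^{\tau-1}T\le X<2^\tau T. \tag{1}$$

The obvious way to share XORs is to keep one random $G$ and redraw only $\alpha$. This does not drive the error to zero.

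**Proposition 2.** *Let $F$ be a tautology with $N=2^n\ge2(1+\varepsilon)T$, and let $N_0=T$. For every odd $t$, the median of $t$ repetitions with a common uniform $G$ and independent uniform $\alpha$ fails with probability at least $1/(8(1+\varepsilon)T)$.*

*Proof.* Let $m\ge1$ be the largest integer with $2^mT\le N/(1+\varepsilon)$. The rows of $G^{(m)}$ are dependent with probability at least $2^{m-1-n}>1/(4(1+\varepsilon)T)$. Given such rows, each repetition independently has $\mathsf{Cnt}_m=0$ with probability at least $1/2$. By (1), such a repetition underestimates. A majority therefore underestimates with conditional probability at least $1/2$. ∎

Here a single bad combination of rows is present in every repetition. The next section prevents this.

## 5 Shared Model Counting

### 5.1 Algorithm

The *pool* is a sequence $a_1,a_2,\dots$ of independent uniform rows, drawn when needed. Fix a number $D\ge0$ of spare rows. Repetition $i$ has its own uniform $\alpha_i$ and obtains its rows $G_i$ by one of two rules.

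- **Mix.** Row $j$ of $G_i$ is $a_{D+j}$ plus a uniform linear combination of $a_1,\dots,a_D$. The combinations are independent for all $i$ and $j$.
- **Skip.** $G_i$ is the pool with the block of rows $R_i=\{(i-1)D+1,\dots,iD\}$ deleted.

Under either rule, $G_i^{(m)}$ involves only the first $m+D$ pool rows. Mix works for every $N$, and each of its constraints combines at most $D+1$ pool parities. Skip needs $N$ to be large, but uses only the pool rows themselves.

**Algorithm 1.** $\mathsf{ShareMC}(F,T,k,D,N_0)$

1. Set $t\leftarrow2k-1$, $m\leftarrow m_0$, and $X_1,\dots,X_t\leftarrow\infty$.
2. Extend the pool to $m+D$ rows.
3. For each $i$ with $X_i=\infty$, compute $c\leftarrow\mathsf{BoundedSAT}\big(F\wedge(G_i^{(m)}x=\alpha_i^{(m)}),T\big)$. If $c<T$, set $X_i\leftarrow2^m\max\{c,T/2\}$.
4. If fewer than $k$ of the $X_i$ are finite, increase $m$ by one and go to Step 2.
5. Return the $k$-th smallest $X_i$.

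By (1), a repetition that stops later returns a larger value. Step 5 therefore returns the median that would result from completing all $t$ repetitions. Thus rounding also ensures that slow repetitions never enlarge the pool.

### 5.2 XOR Reduction

Let $\mathsf{Error}$ be the event that the output lies outside $[N/(1+\varepsilon),(1+\varepsilon)N]$, and put
$$p=\frac{2(1+\varepsilon)}{\varepsilon^2T}.$$

**Theorem 1.** *Let $\varepsilon>0$, $p\le1$ and $T\le N_0\le N$. Use Mix, or use Skip and assume $N\ge(1+\varepsilon)T2^{(t-1)D}$. Then*
$$\Pr[\mathsf{Error}]\le\binom{2k}{k}\prod_{i=0}^{k-1}\Big(p+\frac{2^i-1}{2^D}\Big). \tag{2}$$
*If $k\ge D+\log(1/p)$, then also*
$$\Pr[\mathsf{Error}]\le8^kp^D. \tag{3}$$
*Unless it overestimates, ShareMC draws at most $\log(2(1+\varepsilon)N/T)+D$ pool rows and makes at most $tT\big(\log((1+\varepsilon)N/N_0)+2\big)$ calls.*

For $D\ge k+\log(1/p)$, the product in (2) is at most $p^k\exp(2^{k-D}/p)\le ep^k$. In particular, take $T=\lceil16(1+\varepsilon)/\varepsilon^2\rceil$, $k=\lceil\log(e/\delta)\rceil$ and $D=k+3$. Bounding $p$ by $1/8$ in (2) gives error at most $\delta$, with a pool of at most
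$$\log(\varepsilon^2N)+\lceil\log(e/\delta)\rceil$$
rows.

For a concrete comparison, take $\varepsilon=0.8$ and RoundMC's threshold $T=72$, so that $p=80/2^{10}$. With $k=5$ and $D=10$, bound (2) is
$$252\cdot\frac{80\cdot81\cdot83\cdot87\cdot95}{2^{50}}<0.001 .$$

| $\varepsilon=0.8,\ \delta=0.001$ | Repetitions | XORs drawn |
|---|---|---|
| ApproxMC | 117 | about $117(\log N-6)$ |
| RoundMC | 19 | about $19(\log N-6)$ |
| ShareMC | 9 | fewer than $\log N+6$ |

Skip applies here once $N\ge2^{88}$. The drop from 19 to 9 repetitions comes from Lemma 3 below, and the drop to a single pool comes from Lemma 4.

Without a good $N_0$, Algorithm 1 scans all levels up to the final level $m$. Doubling and bisection find the same output by probing $O(\log m)$ levels, with at most $2m+D$ pool rows.

### 5.3 Proof of Theorem 1

As in [19], we treat separately the events $L=\{X<N/(1+\varepsilon)\}$ and $U=\{X>(1+\varepsilon)N\}$. Define integers $m_L\le m_U$ by
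$$2^{m_L-1}T<\frac N{1+\varepsilon}\le2^{m_L}T,\qquad 2^{m_U-1}T\le(1+\varepsilon)N<2^{m_U}T .$$
Note that $m_U\ge m_0\ge1$. Since $X\ge T$, the event $L$ is impossible when $m_L\le0$, and in that case we disregard it.

**Lemma 3.** *For $Q\in\{L,U\}$ there is a function $w_Q\ge0$ on $\mathbb F_2^n$ such that $2^{m_Q}\mathsf E_a[w_Q(a)]\le p$ and, for every fixed $G$,*
$$\Pr_\alpha[Q]\le\sum_{u\ne0}w_Q(uG^{(m_Q)}).$$

*Proof.* Suppose $U$ occurs. By (1), $\tau\ge m_U$. If $\tau>m_U$, then $2^{m_U}\mathsf{Cnt}_{m_U}\ge2^{m_U}T>(1+\varepsilon)N$. If $\tau=m_U$, the rounded value $2^{m_U-1}T$ is not an overestimate, so $2^{m_U}\mathsf{Cnt}_{m_U}=X>(1+\varepsilon)N$. In both cases $Y_{m_U}>1+\varepsilon$. Apply Proposition 1 and take $w_U=\beta^2/\varepsilon^2$. Then $2^{m_U}\mathsf E[w_U]=2^{m_U}/(\varepsilon^2N)\le p$.

Suppose $L$ occurs. By (1), $\tau\le m_L$. Also $2^\tau\mathsf{Cnt}_\tau\le X$, so $Y_\tau<1-\frac{\varepsilon}{1+\varepsilon}$. Apply Proposition 1 and take $w_L=(1+\varepsilon)^2\beta^2/\varepsilon^2$. Then $2^{m_L}\mathsf E[w_L]=2^{m_L}(1+\varepsilon)^2/(\varepsilon^2N)\le p$. ∎

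Let $\theta(\rho)=\min\{1,(2^\rho-1)2^{-D}\}$.

**Lemma 4.** *Let $m\ge1$, with $m\ge(t-1)D$ in the case of Skip. Let $w\ge0$ satisfy $2^m\mathsf E_a[w(a)]\le p$. For any $k$ distinct repetitions, relabelled $1,\dots,k$,*
$$\mathsf E\prod_{i=1}^k\min\Big\{1,\sum_{u\ne0}w(uG_i^{(m)})\Big\}\le\sum_{I\subseteq[k]}p^{|I|}\prod_{i\in[k]\setminus I}\theta\big(|I\cap[i-1]|\big). \tag{4}$$

*Proof.* Let $P$ be the matrix of the first $m+D$ pool rows. The combinations $uG_i^{(m)}$ are the vectors $vP$, where $v$ ranges over an $m$-dimensional subspace $V_i\subseteq\mathbb F_2^{m+D}$ that is independent of $P$. Under Mix, $V_i=\{(uB_i,u):u\in\mathbb F_2^m\}$ for independent uniform $m\times D$ matrices $B_i$. Under Skip, $V_i$ consists of the vectors that vanish on $R_i$.

For $v\in V_i\setminus\{0\}$, define
$$\pi_i(v)=\frac{w(vP)}{\max\{1,\sum_{v'\in V_i\setminus\{0\}}w(v'P)\}} .$$
Then $\pi_i(v)\le w(vP)$, and $\sum_v\pi_i(v)\le1$ is the $i$-th factor on the left of (4). The product of these factors is $\sum_{v_1,\dots,v_k}\prod_i\pi_i(v_i)$.

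Group the tuples by the set $I=\{i:v_i\notin\mathrm{span}(v_1,\dots,v_{i-1})\}$ and by the vectors $(v_i)_{i\in I}$, which are linearly independent. For $i\notin I$, the vector $v_i$ lies in
$$\Lambda_i=\mathrm{span}\{v_j:j\in I,\ j<i\}.$$
Summing $\pi_i$ over its possible values gives at most $\mathbf 1[\Lambda_i\cap V_i\ne\{0\}]$. Hence the product is at most
$$\sum_{I}\ \sum_{\substack{v_i\in V_i\ (i\in I)\\ \text{linearly independent}}}\ \prod_{i\in I}w(v_iP)\prod_{i\notin I}\mathbf 1[\Lambda_i\cap V_i\ne\{0\}].$$

For linearly independent $v_i$, the vectors $v_iP$ are independent and uniform. Averaging over $P$ therefore replaces the first product by $(\mathsf E[w])^{|I|}$. After this step we drop the requirement of linear independence. Since $|V_i|=2^m$, the left side of (4) is at most
$$\sum_Ip^{|I|}\Pr\big[\Lambda_i\cap V_i\ne\{0\}\text{ for all }i\notin I\big],$$
where each $v_j$ with $j\in I$ is now drawn independently and uniformly from $V_j$.

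It remains to bound this probability by $\prod_{i\notin I}\theta(\rho_i)$, where $\rho_i=|I\cap[i-1]|$.

*Mix.* Condition on $(v_j)_{j\in I}$. The spaces $V_i$ with $i\notin I$ remain independent. Each contains a given nonzero vector with probability at most $2^{-D}$, and $\Lambda_i$ has at most $2^{\rho_i}-1$ nonzero vectors.

*Skip.* If $\Lambda_i\cap V_i\ne\{0\}$, then the restrictions to $R_i$ of the $\rho_i$ generators of $\Lambda_i$ are linearly dependent. The blocks are disjoint, so the restrictions $v_j|_{R_i}$, for $j\in I$ and $i\notin I$, are independent uniform elements of $\mathbb F_2^D$. These dependence events are therefore independent across $i$, and each has probability at most $\theta(\rho_i)$. ∎

*Proof of Theorem 1.* If the median fails, then $L$ occurs in some $k$ repetitions or $U$ occurs in some $k$ repetitions. This gives $2\binom{2k-1}k=\binom{2k}k$ events. Given all the rows, the repetitions are independent. Lemmas 3 and 4 thus bound the probability of each event by the right side of (4). For Skip, the assumption on $N$ ensures $m_U\ge m_L\ge(t-1)D$.

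Using $|I\cap[i-1]|\le i-1$ bounds the right side of (4) by $\prod_{i=1}^k(p+\theta(i-1))$. This proves (2).

For (3), consider a term with $|I|=\rho$. If $\rho\ge D$, the term is at most $p^D$. Otherwise $k-\rho\ge\log(1/p)$, and the term is at most $p^\rho2^{-(D-\rho)(k-\rho)}\le p^D$. There are $2^k$ terms and $\binom{2k}k\le4^k$, which proves (3).

Finally, by (1), an output of at most $(1+\varepsilon)N$ means that the algorithm stopped by level $m_U$. It then drew at most $m_U+D$ rows and made at most $tT(m_U-m_0+1)$ calls. ∎

## 6 Limits of Sharing

Throughout this section, $0<\varepsilon\le1$, $r\ge1$ is an integer, and $q$ and $N_0\ge16q$ are powers of two. Counters are promised that $N_0\le N\le16N_0$, and may use
$$M=\log(N_0/q)+r$$
XORs. The promise removes the cost of searching for the magnitude of $N$, and the lower bounds also hold without it.

Let $\delta^*$ be the infimum of the failure probabilities of $(M,q)$-counters. Put
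$$y=\frac r{\varepsilon^2q},\qquad\lambda=\lceil\log(\varepsilon^2q)\rceil .$$

### 6.1 The Trade-off

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $y\le1/16$,*
$$c^r\,y^{\,r+2}\ \le\ \delta^*\ \le\ C^r\,y^{\,r-\log(r+\lambda)-17}.$$
*If also $r\ge2$ and $\varepsilon^2q\le2^{r/\log r}$, then $\delta^*=(\Theta(y))^r$.*

The last statement follows from the displayed bounds, since in that range $\lambda\le r$ and $y^{-\log r}\le2^r$.

**Corollary 1.** *Write $\ell=\log(1/\delta)$ and $q=K\ell/\varepsilon^2$. For every $\eta\in(0,1)$ there is a $K_0$ such that, for $K_0\le K\le2^{\sqrt\ell}$, the least $r$ with $\delta^*\le\delta$ lies between $(1-\eta)\ell/\log K$ and $(1+\eta)\ell/\log K$.*

*Proof.* Let $r$ be an integer nearest to $(1\pm\eta/2)\ell/\log K$. Then $1/y=\Theta(K\log K)$, $r=\Omega(\sqrt\ell)$ and $\log(r+\lambda)=O(\log\ell)$. As $K\to\infty$, which forces $\ell\to\infty$, Theorem 2 gives $\log(1/\delta^*)=(1+o(1))\,r\log K$. The claim follows because $\delta^*$ is nonincreasing in $r$. ∎

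Theorem 2 also covers counters limited to the XORs of a single repetition, that is, $M=\log(\varepsilon^2N_0)+O(1)$. Here $r=\lambda+O(1)$, so $\log(1/\delta^*)=(1+o(1))\lambda^2$. For large enough $N_0$, the number of calls needed is then $\varepsilon^{-2}2^{(1+o(1))\sqrt\ell}$ as $\delta\to0$.

*Proof of the upper bound in Theorem 2.* Take $C=24576$ and set
$$k=r+\lambda,\qquad T=\Big\lfloor\frac q{12k}\Big\rfloor,\qquad D=r-\lceil\log(1536k)\rceil .$$
If $y>1/4000$ or $D<0$, the claimed bound is at least 1. Otherwise $\varepsilon^2q\ge4000r$, which implies $\varepsilon^2q\ge96k$. Hence $T\ge q/(24k)$ and $p\le96k/(\varepsilon^2q)\le1$. Also $1/p\le\varepsilon^2q$, so $k\ge D+\log(1/p)$.

Run ShareMC with Mix and abort after six levels. The promise gives $m_U\le m_0+5$, so an abort occurs only on a run that would have overestimated. The counter makes at most $6tT\le q$ calls and uses at most $\log(N_0/T)+6+D\le M$ rows. By (3), its failure probability is at most
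$$8^{r+\lambda}\Big(\frac{96ky}r\Big)^D\le768^r(8e)^\lambda y^D\le C^ry^{D-5}.$$
Here we used $(k/r)^D\le e^\lambda$ and $(8e)^\lambda\le2^{5\lambda}\le(2r/y)^5\le32^ry^{-5}$. Finally, $D-5\ge r-\log k-17$. ∎

### 6.2 Proof of the Lower Bound in Theorem 2

The hard formulas consist of many small groups of solutions and a few large ones. With the stated probability, the XORs map each large group onto the same values as a small group would. The counter must then examine the groups one at a time.

**The formulas.** Let $J=4q$, and let $z_0$ be the power of two with $r/\varepsilon^2\le z_0<2r/\varepsilon^2$. Define
$$2^s=J/z_0,\qquad2^b=N_0/J,\qquad\Delta=\lceil7\varepsilon z_0\rceil,\qquad z_1=z_0+\Delta .$$
Then $32\le2^s\le4/y$ and $M-b=r+2$. Since $\varepsilon z_0\ge1$, we have $\Delta\le8\varepsilon z_0$ and $z_1\le9z_0\le2q$.

For $Z\subseteq\mathbb F_2^{\log J}$, let
$$S_Z=\{(i,u,v)\in\mathbb F_2^{\log J}\times\mathbb F_2^b\times\mathbb F_2^s:\ v=0\text{ or }i\in Z\}.$$
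This is the solution set of a CNF with at most $Js$ clauses on $n_0=\log J+b+s$ variables. Its size is $2^b(J+(2^s-1)|Z|)$.

For $|Z|=z_0$, the size lies in $[N_0,2N_0)$. For $|Z|=z_1$, it is at most $10N_0$, and it exceeds the first size by
$$2^b(2^s-1)\Delta\ge\tfrac{31}{32}\cdot7\varepsilon N_0>6\varepsilon N_0 .$$
Both sizes satisfy the promise. Since $(1+\varepsilon)^2\le1+3\varepsilon$, no output is correct for both.

**The bad event.** Let $n=n_0+M$, and let $A\in\mathbb F_2^{n\times n_0}$ be uniform. When $A$ is injective, the input is a formula with solution set $AS_Z$. This embedding is needed only to handle nonuniform distributions of $P$.

Let $\mathcal B$ be the event that $A$ is injective and the last $s$ columns of $PA$ lie in the span of its middle $b$ columns.

Fix $P$, of rank $M'\le M$. The columns of $PA$ are independent and uniform in the image of $P$. The middle columns have rank $\min\{b,M'\}$ with probability at least $1/4$. Given this, each of the last $s$ columns independently falls in their span with probability at least $2^{-(r+2)}$.

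Now decompose $\mathbb F_2^n$ as $\ker P$ plus a complement. The $\ker P$-component of $A$ is uniform and independent of $PA$. Since $\dim\ker P\ge n_0$, this component is injective with probability at least $1/4$, and then so is $A$. Therefore
$$\Pr[\mathcal B]\ge\tfrac1{16}\,2^{-s(r+2)}\ge\tfrac1{16}(y/4)^{r+2}. \tag{5}$$

**The oracle.** Identify a triple with its image under $A$, and call it *plain* if $v=0$. Plain triples are solutions for every $Z$. On a call $\Phi$, the oracle returns the first unreturned plain triple whose hash value lies in $\Phi$. If there is none, it returns the first other eligible solution, or $\bot$.

Fix the counter's coins and a matrix $A$ for which $\mathcal B$ holds. We simulate the oracle by asking whether $i\in Z$ each time it returns a plain triple $(i,u,0)$.

These queries suffice. A plain answer does not depend on $Z$. Suppose no plain answer is available, and consider any triple $(i,u,v)$ whose hash value lies in $\Phi$. By $\mathcal B$, some plain triple $(i,u',0)$ has the same hash value. That triple must already have been returned, so we know whether $i\in Z$. Thus we know all eligible solutions and can compute the answer.

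**Conclusion.** The simulation makes at most $q$ membership queries. Draw $Z$ as in Lemma 1, independently of $A$ and the coins. A correct output identifies $|Z|$, and
$$\frac{4\Delta^2}{3z_0}\le\frac{256}3\varepsilon^2z_0<171r .$$
By Lemma 1 and (5), some fixed injective $A$ and some $Z$ make the counter fail with probability at least $\frac1{64}e^{-171r}(y/4)^{r+2}$. This is at least $c^ry^{r+2}$ for an absolute constant $c$. ∎

### 6.3 Adaptively Chosen XORs

A steered counter could repair the collisions above after seeing them. We defeat it with solutions that it never sees.

**Theorem 3.** *If $\varepsilon q\ge16r$, every steered $(M,q)$-counter has failure probability at least*
$$\frac{2^{-r/2}}6\Big(\frac r{384\,\varepsilon q}\Big)^{r+4}.$$

For fixed $\varepsilon$, this bound is $(\Omega(y))^{r+4}$. Hence the last statement of Theorem 2 and Corollary 1 also hold for steered counters, with constants that depend on $\varepsilon$.

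*Proof.* Write the claimed bound as $\zeta/3$. We may assume that the failure probability is at most $1/4$. Taking $n$ large, we may also assume that the counter ends with exactly $M$ linearly independent rows.

Let $H$ contain each point of $\mathbb F_2^n$ independently with probability $\nu=\frac32N_0/2^n$. Run the counter on solution set $H$. The oracle inspects the points satisfying a call in a fixed order and returns the first unreturned member of $H$.

Let $Q$ be the set of all inspected points. Each newly inspected point belongs to $H$ with probability $\nu$, independently of the past, and at most $q$ members are found. Thus $\nu\,\mathsf E|Q|\le q$, and $|Q|\le4q/\nu$ with probability at least $3/4$. By Chebyshev's inequality, $N_0\le|H|\le2N_0$ except with probability $6/N_0\le6/256$. So with probability at least $2/5$, both events hold and the output is correct. Fix such an $H$ and such coins.

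Let $P$ be the final matrix. Let $\Gamma\subseteq\mathbb F_2^M$ be the set of hash values covered by calls that were answered $\bot$. Then $P^{-1}(\Gamma)\subseteq Q$, so $\Gamma$ has density $\mu\le4q/N_0\le1/4$.

Choose powers of two $\kappa\in(r/8,r/4]$ and $2^d\in(6\varepsilon N_0,12\varepsilon N_0]$, and set $2^\rho=\kappa N_0/(4q)$. Since $\kappa\ge1/4$,
$$0\le\rho\le d,\qquad M-\rho=r+2-\log\kappa\le r+4,\qquad2^{d-\rho}\le384\,\varepsilon q/r .$$
Let $W=g_0+\mathrm{span}(g_1,\dots,g_d)$ for independent uniform $g_j\in\mathbb F_2^n$. The vectors $Pg_j$ are independent and uniform.

By Lemma 2, $Pg_0+\mathrm{span}(Pg_1,\dots,Pg_\rho)$ avoids $\Gamma$ with probability at least $(1-\mu)^{2^\rho}\ge4^{-\kappa}\ge2^{-r/2}$. The vectors $Pg_1,\dots,Pg_\rho$ are linearly dependent with probability at most $2^{\rho-M}=\kappa2^{-r-2}\le\frac122^{-r/2}$. When they are independent, the remaining $d-\rho$ vectors all fall in their span with probability $2^{-(d-\rho)(M-\rho)}$. Therefore
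$$\Pr[PW\cap\Gamma=\emptyset]\ge\tfrac12\,2^{-r/2}\,2^{-(d-\rho)(M-\rho)}\ge\zeta .$$

The probability that $|W|\ne2^d$ or $W\cap H\ne\emptyset$ is at most $2^{d-n}(1+2N_0)$, which is below $\zeta/6$ for large $n$. Outside this event,
$$(1+\varepsilon)^2|H|<|H\cup W|\le14N_0 .$$

Now run the counter on $H\cup W$, with an oracle that answers as before whenever $H$ offers an eligible point. If $PW\cap\Gamma=\emptyset$, every answer $\bot$ remains valid, so the counter produces the same output. That output is correct for $H$ and hence wrong for $H\cup W$. Averaging shows that some instance satisfying the promise has failure probability at least $\frac25\cdot\frac56\zeta=\zeta/3$. ∎

## 7 Conclusion

Rounding reduces the number of repetitions of a hashing-based counter by a constant factor. We showed that the repetitions can also share one pool of dense XORs, so that confidence $1-\delta$ costs only $O(\log(1/\delta))$ XORs beyond those of a single repetition. In the black-box model, with $N$ known within a constant factor, the resulting trade-off with SAT calls is asymptotically optimal over the range of Corollary 1.

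Our constants $c$ and $C$ are far apart. For steered counters with $\varepsilon\to0$, a gap remains between $\varepsilon q$ in Theorem 3 and $\varepsilon^2q$ in Theorem 2. Whether sharing works with sparse rows, and how it affects solver time, are also open.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $J=4q$ and $\Delta=z_1-z_0$. We may assume that the procedure is deterministic and makes exactly $q$ distinct queries. Its answers are then distributed as draws without replacement.

Consider a history of $j<q$ answers generated under $\sigma=0$, and let $\xi$ be the number of unqueried members of $Z$. The next answer has mean $f_0=\xi/(J-j)$. Under $\sigma=1$ and the same history, it has mean $f_1=(\xi+\Delta)/(J-j)$. The Kullback–Leibler divergence of this step, in nats, is at most
$$\frac{(f_0-f_1)^2}{f_1(1-f_1)}=\frac{\Delta^2}{(\xi+\Delta)(J-j-\xi-\Delta)}\le\frac{\Delta^2}{(\xi+1)q}.$$
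The variable $\xi$ is hypergeometric. The identity $\binom{z_0}{h}/(h+1)=\binom{z_0+1}{h+1}/(z_0+1)$ and Vandermonde's identity give
$$\mathsf E\Big[\frac1{\xi+1}\Big]\le\frac{J+1}{(z_0+1)(J-j+1)}\le\frac4{3z_0}.$$
By the chain rule, the total divergence is $\mathrm{KL}\le4\Delta^2/(3z_0)$. The Bretagnolle–Huber inequality [17, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Averaging over $\sigma$ proves the lemma. ∎

*Proof of Lemma 2.* Let $\Omega_j$ be the set of $x$ such that $x+\mathrm{span}(g_1,\dots,g_j)$ avoids $\Gamma$, and let $\omega_j$ be its density. Then $\omega_0=1-\mu$ and $\Omega_{j+1}=\Omega_j\cap(\Omega_j+g_{j+1})$. Hence $\mathsf E[\omega_{j+1}]=\mathsf E[\omega_j^2]\ge\mathsf E[\omega_j]^2$. The probability in question is $\mathsf E[\omega_\rho]\ge(1-\mu)^{2^\rho}$. ∎
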